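\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}

\begin{document}

\title{A Telescoping Proof of the Approximate Characterizations for the Gaussian Source Broadcast Distortion Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless Gaussian source is to be sent to $K$ users over a power-constrained Gaussian broadcast channel, with squared error distortion and an arbitrary bandwidth mismatch. Tian, Diggavi and Shamai showed that source-channel separation loses at most a factor $K$ in every distortion, or alternatively a factor $2^k$ at the $k$-th user. We give a short proof of their theorem. The maximum entropy bound, data processing and one use of the entropy power inequality relate the output entropies of two adjacent users, and these relations telescope. The argument allows any positive factors whose reciprocals sum to at most one, so the two approximations are proved together. The same factors are also obtained for general memoryless broadcast channels without an input cost.
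\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, entropy power inequality, Gaussian source, joint source-channel coding.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

On a point-to-point link, the source code and the channel code may be designed separately without asymptotic loss \cite{Shannon}. With several receivers this fails, and the standard example is a Gaussian source on a Gaussian broadcast channel. When there is one channel use per source sample, uncoded transmission is optimal for all users at once \cite{Goblick}, while separation in general is not. For other bandwidth ratios, it is natural to ask how much separation can lose.

Reznic, Feder and Zamir \cite{RFZ} obtained an outer bound for two users by introducing a noisy copy of the source, a device due to Ozarow \cite{Ozarow}. Tian, Diggavi and Shamai \cite{TDS} extended the bound to $K$ users. They deduced that the loss is at most a factor $K$ in every distortion, or a factor $2^k$ at user $k$, whatever the power, noise levels and bandwidth ratio. Their converse has three stages. First, a difference of mutual informations is bounded through the worst additive noise property of the Gaussian distribution. Next, a chain of $K-1$ auxiliary variables yields an outer bound with $K-1$ ordered parameters. Finally, the parameters are chosen separately for the two approximations. For the factor $K$, this takes an induction that solves for one parameter at a time while controlling a second sequence, and then a limiting argument for the distortions above $1/K$.

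The later work known to us explains or generalizes the parametric bound. Khezeli and Chen \cite{KC} derived the two-user case from a separation theorem for a system with side information, and Kochman, Ordentlich and Polyanskiy \cite{KOP} gave a bound of this type for general sources and channels. Yu, Li and Li recovered the $K$-user case from a general single-letter bound \cite{YLL}, and showed that it improves on the point-to-point bounds only under bandwidth expansion \cite{YLLc}. Along these routes, the parameters must still be chosen to reach the factor $K$. A different approach regards a joint code as a virtual channel and applies superposition coding to it. It covers general networks, with a factor linear in the number of nodes but with a larger constant \cite{ACT}, or with a loss of half a bit per additional user \cite{TCDS}. The point-to-point bounds alone give a constant gap per channel use \cite{TDS,MF}, but the corresponding distortion factor grows with the bandwidth ratio.

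In this work, we prove the main theorem of \cite{TDS} without passing through the parametric bound. We keep the noisy copy of the source from \cite{Ozarow,RFZ}, and we apply the entropy power inequality between adjacent users as Bergmans did \cite{Bergmans}. The difference is that we bound what the \emph{better} user knows about the noisy copy by data processing alone. The noisy copy can then be eliminated immediately, leaving an inequality between the \emph{unconditional} entropies of two adjacent channel outputs. Each pair of users is thus treated on its own, with no chain of auxiliary variables and no ordering of their variances. After rescaling, the $K$ inequalities telescope. Neither the worst additive noise lemma nor the inductive search for parameters is needed.

Section \ref{sec:definition} defines the problem and reviews the tools. Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves the main theorem and its corollaries. Section \ref{sec:general} treats general broadcast channels, and Section \ref{sec:conclusion} contains some closing remarks.

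\section{Problem Definition and Review}
\label{sec:definition}

The model is that of \cite{TDS}. The source block $S^m$ has independent standard Gaussian components. User $k$ observes $Y_k^n=X^n+Z_k^n$, where $Z_k^n$ is white Gaussian noise of variance $N_k$, independent of the source, and $N_1\geq\cdots\geq N_K>0$. Put $N_{K+1}=0$ and $\Delta N_k=N_k-N_{k+1}$. Logarithms are natural.

\begin{definition}
An $(m,n,P,d_1,\ldots,d_K)$ code consists of an encoder $X^n=f(S^m)$ with $\E\|X^n\|^2\leq nP$, and decoders $g_1,\ldots,g_K$ with $\E\|S^m-g_k(Y_k^n)\|^2=md_k$.
\end{definition}

\begin{definition}
\label{def:achievable}
A distortion vector is a vector $D=(D_1,\ldots,D_K)$ with $1\geq D_1\geq\cdots\geq D_K\geq0$. It is achievable with power $P$ and bandwidth mismatch factor $b>0$ if, for every $\epsilon>0$ and all large $m$, some $(m,n,P,d_1,\ldots,d_K)$ code has $n\leq bm$ and $d_k\leq D_k+\epsilon$ for all $k$. The achievable vectors form the region $\mathcal{D}(P,b)$.
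\end{definition}

The distortions depend only on the marginal channels. We may therefore assume, for $k<K$, that $Y_k^n$ is obtained from $Y_{k+1}^n$ by adding independent white Gaussian noise of variance $\Delta N_k$.

For a random vector $A$ in $\mathbb{R}^\ell$, denote the conditional entropy power by
\begin{align*}
\Q(A|W)=\frac{1}{2\pi e}\exp\Big[\frac{2}{\ell}h(A|W)\Big],
\end{align*}
and write $\Q(A)$ when there is no conditioning. We use two textbook inequalities \cite{CT,EGK}, in both cases only for finite entropies. The \emph{maximum entropy bound} states that for any function $\phi$,
\begin{align}
\Q(A|W)\leq \tfrac{1}{\ell}\,\E\|A-\phi(W)\|^2. \label{eqn:maxent}
\end{align}
The \emph{conditional entropy power inequality} states that if $G$ is white Gaussian of variance $\sigma^2$ and independent of $(A,W)$, then
\begin{align}
\Q(A+G|W)\geq \Q(A|W)+\sigma^2. \label{eqn:epi}
\end{align}

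The source enters the converse only through the following standard estimates.

\begin{lemma}
\label{lemma:source}
Let $Y$ be a random variable such that $\E\|S^m-g(Y)\|^2\leq md$ for some function $g$ and some $d>0$. Let $U^m=S^m+V^m$, where $V^m$ is white Gaussian of variance $\tau\geq0$ and independent of $(S^m,Y)$. Then
\begin{align}
\frac m2\log\frac{1+\tau}{d+\tau}\leq I(U^m;Y)\leq\frac m2\log\frac{1+\tau}{\tau},
\end{align}
where the right-hand side is $+\infty$ for $\tau=0$.
\end{lemma}

\begin{IEEEproof}
We have $\Q(U^m)=1+\tau$, and (\ref{eqn:maxent}) with $\phi=g$ gives $\Q(U^m|Y)\leq d+\tau$. This proves the lower bound. The upper bound is the data processing inequality $I(U^m;Y)\leq I(U^m;S^m)$.
\end{IEEEproof}

\section{Main Results for Gaussian Broadcast Channels}
\label{sec:main}

Define three sets of distortion vectors, reading each sum as $+\infty$ when $D_K=0$:
\begin{align}
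\hat{\mathcal{D}}(P,b)&=\Big\{D:\ \sum_{k=1}^K\Delta N_k\,D_k^{-1/b}\leq P+N_1\Big\},\\
\underline{\mathcal{D}}^*(P,b)&=\Big\{D:\ \sum_{k=1}^K\Delta N_k\,(2^kD_k)^{-1/b}\leq P+N_1\Big\},\\
\underline{\mathcal{D}}(P,b)&=\Big\{D:\ \sum_{k=1}^K\Delta N_k\,(KD_k)^{-1/b}\leq P+N_1\Big\}.
\end{align}
The first is the region attained by separation. Our goal is the following result, which is Theorem 1 of \cite{TDS}.

\begin{theorem}
\label{theorem:main}
For all $K\geq1$, $P\geq0$, $b>0$ and $N_1\geq\cdots\geq N_K>0$,
\begin{align}
\hat{\mathcal{D}}(P,b)\subseteq\mathcal{D}(P,b)\subseteq\underline{\mathcal{D}}^*(P,b)\cap\underline{\mathcal{D}}(P,b).
\end{align}
\end{theorem}

The two outer bounds are instances of one inequality, which we shall prove directly.

\begin{theorem}
\label{theorem:weights}
Let $w_1,\ldots,w_K>0$ satisfy $\sum_k w_k\leq1$. If $D\in\mathcal{D}(P,b)$, then $D_K>0$ and
\begin{align}
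\sum_{k=1}^K\Delta N_k\Big(\frac{w_k}{D_k}\Big)^{1/b}\leq P+N_1. \label{eqn:weights}
\end{align}
\end{theorem}

The numbers $D_k/w_k$ need not be ordered, and they may exceed one. To turn them into a distortion vector, put
\begin{align}
\tilde D_k=\min\Big\{1,\frac{D_1}{w_1},\ldots,\frac{D_k}{w_k}\Big\},\qquad k=1,\ldots,K. \label{eqn:tilde}
\end{align}
Zero weights are allowed here, and the corresponding ratios are omitted.

\begin{corollary}
\label{corollary:separation}
Let $w_1,\ldots,w_K\geq0$ satisfy $\sum_kw_k\leq1$. If $D\in\mathcal{D}(P,b)$, then $\tilde D\in\hat{\mathcal{D}}(P,b)$.
\end{corollary}

Equal weights give $\tilde D_k=\min(1,KD_k)$, which is \cite[Corollary 3]{TDS}. Giving weight $2^{-i}$ to the $i$-th user labeled $B_k=1$ in \cite{TDS}, and weight zero to the others, makes $\tilde D$ the relaxed distortion vector of \cite[Proposition 1]{TDS}.

Under bandwidth expansion, the best weights can be found in closed form.

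\begin{corollary}
\label{corollary:norm}
Let $b>1$ and $D\in\mathcal{D}(P,b)$. Then the vector with components $a_k=\Delta N_kD_k^{-1/b}$ satisfies $\|a\|_{b/(b-1)}\leq P+N_1$.
\end{corollary}

The separation region is described by $\|a\|_1\leq P+N_1$, so these inner and outer bounds differ only in the norm.

None of these results relies on the parametric bound \cite[Theorem 2]{TDS}, and we do not claim to improve that bound. Since it is of independent interest, we show in the Appendix that it too follows by telescoping, with one more use of (\ref{eqn:epi}).

\begin{theorem}
\label{theorem:parametric}
Let $\tau_1\geq\cdots\geq\tau_K=0$. If $D\in\mathcal{D}(P,b)$, then
\begin{align}
\sum_{k=1}^K\Delta N_k\big[(1+\tau_k)c_k\big]^{1/b}\leq P+N_1,\qquad\text{where}\quad
c_k=\frac{\prod_{j=2}^k(D_j+\tau_{j-1})}{\prod_{j=1}^k(D_j+\tau_j)}. \label{eqn:parametric}
\end{align}
\end{theorem}

\section{Proof of the Main Results for Gaussian Broadcast Channels}
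\label{sec:proof}

\subsection{The Inner Bound}
\label{sec:inner}

This is the usual separation argument, unchanged from \cite{TDS}. Superposition coding delivers messages $1,\ldots,k$ to user $k$, for every $k$, at rates approaching any $R_1,\ldots,R_K\geq0$ per channel use that satisfy
\begin{align}
\sum_{k=1}^K\Delta N_k\exp\big[2(R_1+\cdots+R_k)\big]\leq P+N_1; \label{eqn:capacity}
\end{align}
see \cite{CT}, and \cite{Tse} for this form of the region. The Gaussian source is successively refinable \cite{EC}, so these messages can carry a layered source code with distortion approaching $\exp[-2b(R_1+\cdots+R_k)]$ at user $k$.

Given $D\in\hat{\mathcal{D}}(P,b)$, take $R_k=\frac1{2b}\log(D_{k-1}/D_k)$, with $D_0=1$. Then (\ref{eqn:capacity}) is the inequality that defines $\hat{\mathcal{D}}(P,b)$, and the resulting distortions are $D_1,\ldots,D_K$. Hence $\hat{\mathcal{D}}(P,b)\subseteq\mathcal{D}(P,b)$.

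\subsection{The Outer Bound}
\label{sec:outer}

Fix a code whose distortions are at most some positive numbers $D_1,\ldots,D_K$, and put
\begin{align*}
\beta=\frac mn,\qquad Q_k=\Q(Y_k^n)\quad(1\leq k\leq K),\qquad Q_{K+1}=0.
\end{align*}
By (\ref{eqn:maxent}) and the power constraint, $Q_1\leq P+N_1$.

\begin{lemma}
\label{lemma:step}
For every $k=1,\ldots,K$ and every $\tau\geq0$,
\begin{align}
\Delta N_k\leq(D_k+\tau)^\beta Q_k-\tau^\beta Q_{k+1}. \label{eqn:step}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $U^m=S^m+V^m$, where $V^m$ is white Gaussian of variance $\tau$, independent of the source and the channel noises. By the definition of entropy power,
\begin{align}
\Q(Y_j^n|U^m)=Q_j\exp\Big[-\frac2nI(U^m;Y_j^n)\Big],\qquad j=1,\ldots,K. \label{eqn:identity}
\end{align}
For $k<K$, we therefore have
\begin{align}
Q_k\Big(\frac{D_k+\tau}{1+\tau}\Big)^\beta
\stackrel{(a)}{\geq}\Q(Y_k^n|U^m)
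\stackrel{(b)}{\geq}\Q(Y_{k+1}^n|U^m)+\Delta N_k
\stackrel{(c)}{\geq}Q_{k+1}\Big(\frac{\tau}{1+\tau}\Big)^\beta+\Delta N_k, \label{eqn:chain}
\end{align}
where (a) is the lower bound of Lemma \ref{lemma:source}, (b) is (\ref{eqn:epi}), and (c) is the upper bound of Lemma \ref{lemma:source}. For $k=K$, replace (b) and (c) by $\Q(Y_K^n|U^m)\geq\Q(Y_K^n|U^m,X^n)=\Delta N_K$. Multiplying by $(1+\tau)^\beta$, which is at least one, gives (\ref{eqn:step}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:weights}]
Consider first the fixed code, and let $t_k=\sum_{j>k}w_j$, so that $t_{k-1}=w_k+t_k$ and $t_0\leq1$. Take $\tau=t_kD_k/w_k$ in (\ref{eqn:step}), multiply by $(w_k/D_k)^\beta$, and sum over $k$:
\begin{align}
\sum_{k=1}^K\Delta N_k\Big(\frac{w_k}{D_k}\Big)^\beta
\leq\sum_{k=1}^K\big(t_{k-1}^\beta Q_k-t_k^\beta Q_{k+1}\big)
=t_0^\beta Q_1\leq P+N_1. \label{eqn:telescope}
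\end{align}

Now let $D\in\mathcal{D}(P,b)$. The codes in Definition \ref{def:achievable} can be padded with zero inputs, which the decoders ignore, so that $n=\lfloor bm\rfloor$. Apply (\ref{eqn:telescope}) with $D_k+\epsilon$ in place of $D_k$. Let $m\to\infty$, so that $\beta\to1/b$, and then let $\epsilon\to0$. The sum stays bounded and $\Delta N_K>0$, so $D_K>0$, and the limit is (\ref{eqn:weights}).
\end{IEEEproof}

\subsection{The Approximate Characterizations}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:main}]
The first inclusion was shown in Section \ref{sec:inner}. For the second, apply Theorem \ref{theorem:weights} with $w_k=2^{-k}$ and with $w_k=1/K$.
\end{IEEEproof}

This completes the proof of the main theorem. The rest of the paper concerns its consequences and extensions.

\begin{IEEEproof}[Proof of Corollary \ref{corollary:separation}]
Put $\tilde D_0=1$, and let $k_1<\cdots<k_L$ be the indices at which $\tilde D_k<\tilde D_{k-1}$. At these indices, $w_k>0$ and $\tilde D_k=D_k/w_k$. If $L=0$, then $\tilde D=(1,\ldots,1)\in\hat{\mathcal{D}}(P,b)$. Otherwise, put $k_{L+1}=K+1$ and apply Theorem \ref{theorem:weights} to the channel that has only the users $k_1,\ldots,k_L$:
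\begin{align*}
\sum_{i=1}^L(N_{k_i}-N_{k_{i+1}})\tilde D_{k_i}^{-1/b}\leq P+N_{k_1}.
\end{align*}
Adding $N_1-N_{k_1}$ to both sides gives $\sum_k\Delta N_k\tilde D_k^{-1/b}\leq P+N_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{corollary:norm}]
Inequality (\ref{eqn:weights}) reads $\sum_ka_kw_k^{1/b}\leq P+N_1$, and by continuity it allows zero weights. For $q=b/(b-1)$ and $w_k=a_k^q/\|a\|_q^q$, its left-hand side equals $\|a\|_q$.
\end{IEEEproof}

\section{Gaussian Sources on General Broadcast Channels}
\label{sec:general}

The approximations were extended to general broadcast channels in \cite{TDS}, by the virtual channel idea of \cite{ACT}. We use the same coding scheme, and show that Lemma \ref{lemma:source} and the tail sums of the weights suffice to evaluate its rates. Separation now means a successive refinement source code combined with a broadcast code for degraded message sets.

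\begin{proposition}
Consider a memoryless broadcast channel without an input cost. Suppose that $D$ is achievable with bandwidth mismatch factor $b$, with the users labeled so that $D_1\geq\cdots\geq D_K$. Then, for any $w_1,\ldots,w_K\geq0$ with $\sum_kw_k\leq1$, the vector $\tilde D$ in (\ref{eqn:tilde}) is achievable by separation with the same $b$.
\end{proposition}

We use the superposition coding theorem \cite{CT,EGK} in the following form. Let $U_1\leftrightarrow\cdots\leftrightarrow U_L$ be a Markov chain whose last member is the input of a memoryless broadcast channel, and let $U_0$ be constant. There are codes with $L$ layers, of rates $R_1,\ldots,R_L$, such that a user with output $Y$ reliably decodes layers $1,\ldots,i$ whenever each $j\leq i$ satisfies $R_j=0$ or $R_j<I(U_j;Y|U_{j-1})$.

\begin{IEEEproof}
Since $\tilde D$ is continuous in $D$, we may replace each $D_k$ by $D_k+\epsilon$ and fix a code with $n\leq bm$ and $d_k<D_k$ for all $k$. By quantizing finely, we may assume that each reconstruction $\hat S_k^m$ takes finitely many values. Repeated use of this code creates a memoryless broadcast channel with input $S^m$ and outputs $\hat S_1^m,\ldots,\hat S_K^m$.

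Define $k_1<\cdots<k_{L+1}$ as in the proof of Corollary \ref{corollary:separation}; the case $L=0$ is trivial. Put
\begin{align*}
\delta_i=\frac{D_{k_i}}{w_{k_i}},\qquad t_i=\sum_{j=i+1}^Lw_{k_j},\qquad\tau_i=t_i\delta_i,\qquad r_i=\frac m2\log\frac{1+\tau_i}{\delta_i},\qquad r_0=0.
\end{align*}
The $\tau_i$ decrease to $\tau_L=0$. Adding independent white Gaussian noises successively thus produces a Markov chain $U_1^m\leftrightarrow\cdots\leftrightarrow U_L^m=S^m$ in which $U_i^m-S^m$ has variance $\tau_i$. For $k\geq k_i$ we have $D_k+\tau_i\leq t_{i-1}\delta_i$, so Lemma \ref{lemma:source} gives
\begin{align*}
I(U_i^m;\hat S_k^m)\geq r_i-\frac m2\log t_{i-1},\qquad
I(U_{i-1}^m;\hat S_k^m)\leq r_{i-1}-\frac m2\log t_{i-1}.
\end{align*}
For $i=1$, the second inequality holds because $U_0^m$ is constant and $t_0\leq1$. Subtracting and using the Markov property, we obtain $I(U_i^m;\hat S_k^m|U_{i-1}^m)\geq r_i-r_{i-1}$.

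Layer $i$ can therefore be delivered to all users $k\geq k_i$ at a rate approaching $\max(r_i-r_{i-1},0)$ per block. A user with $k_i\leq k<k_{i+1}$ receives, in the limit, a total rate of at least $r_i\geq\frac m2\log(1/\delta_i)$ per $m$ source samples. Successive refinement gives this user the distortion $\delta_i=\tilde D_k$. The users $k<k_1$ have $\tilde D_k=1$ and need no message.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conclusion}

Both approximate characterizations of \cite{TDS} follow by summing the single inequality (\ref{eqn:step}) over the users. The factors $K$ and $2^k$ work for the same reason: their reciprocals sum to at most one.

The only deep tool in the converse is the entropy power inequality, which \cite{TDS} also uses. Some such tool is to be expected, because Theorem \ref{theorem:main} contains Bergmans' converse. Indeed, any achievable channel rates give the achievable distortions $D_k=\exp[-2b(R_1+\cdots+R_k)]$ for every $b$, and the condition $D\in\underline{\mathcal{D}}(P,b)$ becomes (\ref{eqn:capacity}) as $b\to\infty$. We have not addressed whether the factors are the best possible.

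\appendix

\begin{IEEEproof}[Proof of Theorem \ref{theorem:parametric}]
Fix a code as in Section \ref{sec:outer}. With $U^m$ as in the proof of Lemma \ref{lemma:step}, let $\rho_k(\tau)=\Q(U^m|Y_k^n)$. This is positive because $I(U^m;Y_k^n)$ is finite, and it is at most $D_k+\tau$ by (\ref{eqn:maxent}). Identity (\ref{eqn:identity}) becomes $\Q(Y_k^n|U^m)=Q_k[\rho_k(\tau)/(1+\tau)]^\beta$. Step (b) of (\ref{eqn:chain}), or its replacement for $k=K$, then reads
\begin{align}
\Delta N_k(1+\tau)^\beta\leq Q_k\rho_k(\tau)^\beta-Q_{k+1}\rho_{k+1}(\tau)^\beta, \label{eqn:exactstep}
\end{align}
where the last term is absent for $k=K$.

As in \cite{Ozarow,RFZ}, apply (\ref{eqn:epi}) on the source side as well. For $\tau'\geq\tau$, using $\rho_k(\tau)\leq D_k+\tau$ in the second step,
\begin{align*}
\rho_k(\tau')\geq\rho_k(\tau)+\tau'-\tau\geq\rho_k(\tau)\,\frac{D_k+\tau'}{D_k+\tau}.
\end{align*}
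By the definition of $c_k$, this gives $c_k\rho_{k+1}(\tau_k)\geq c_{k+1}\rho_{k+1}(\tau_{k+1})$ for $k<K$. Put $F_k=Q_k[c_k\rho_k(\tau_k)]^\beta$ and $F_{K+1}=0$. Taking $\tau=\tau_k$ in (\ref{eqn:exactstep}) and multiplying by $c_k^\beta$ yields
\begin{align*}
\Delta N_k\big[(1+\tau_k)c_k\big]^\beta\leq F_k-F_{k+1}.
\end{align*}
The right-hand sides sum to $F_1$, and $F_1\leq Q_1\leq P+N_1$ because $c_1\rho_1(\tau_1)\leq1$. Passing to the limit as in the proof of Theorem \ref{theorem:weights} gives (\ref{eqn:parametric}).
\end{IEEEproof}

\end{document}
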